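# On the convergence of the projective stochastic-gradient method for nonlinear ill-posed systems: a short proof and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Rabelo, Saporito, Leitão and Madureira on the projective stochastic-gradient (pSGD) method. It asserts mean square convergence to a solution when the data are exact.

As stated, this theorem is false, so it has no proof at full strength. We construct two equations that satisfy all of its hypotheses and for which, with probability arbitrarily close to one, the iterates have no convergent subsequence. The accompanying semi-convergence theorem fails as well.

The obstruction is that the adaptive stepsizes may be unbounded. If they are bounded along almost every path, a single telescoping sum gives almost sure and mean square convergence. This covers the method with truncated stepsize, and the unmodified method when the parameter space or the data space is finite dimensional. The same sum handles one equation without any stepsize bound. Stability and semi-convergence follow in a few lines.

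**Keywords.** Ill-posed problems; SGD method; Tangential cone condition; Strong convergence; Products of projections.

**AMS Classification:** 65J20, 47J06.

## 1 Introduction

This note simplifies and corrects the convergence analysis of the pSGD method in [12].

### Problems under consideration

Let $X,Y$ be real Hilbert spaces and $F_i:D(F_i)\subset X\to Y$. One seeks a solution of

$$F_i(x)=y_i,\qquad i=0,\dots,N-1, \tag{1}$$

from data with $\|y_i^\delta-y_i\|\le\delta_i$. Each pSGD step draws one equation at random and performs a relaxed projection onto a half space containing its solutions. The main result of [12] is the following statement, whose assumptions are recalled in Section 2.

> **Claim** [12, Theorem 3.5]. Under (A1)–(A4), the pSGD iterates for exact data converge in mean square to a random element of $B_\rho(x_0)$ that solves (1) almost surely.

Theorem 4.1 disproves the Claim for $N=2$. Theorem 3.2 proves it for $N=1$, and for every $N$ if the stepsizes are almost surely bounded.

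The closest earlier work is the following.

- **Projective methods.** The case $N=1$ is the method of Leitão and Svaiter [10]. For its cyclic version they prove weak convergence, and they obtain strong convergence after truncating the stepsize [9, Theorem 4.1 and Appendix].
- **SGD type methods.** Mean square convergence is proved in [5] for bounded a priori stepsizes, and in [6] for linear equations with truncated adaptive stepsizes. Almost sure convergence for nonlinear equations, again with truncation, is obtained in [2] in a more general framework. For the truncated method, our contribution is therefore the proof and not the statement.
- **Divergent products of projections.** The geometric part of our counterexample (Lemmas 4.2 and 4.3) adapts the construction of Paszkiewicz [11], refined in [7, 8], which draws on Hundal's example [4]. In [7, 8, 11] the order of the projections is chosen freely. We have to enforce a bad order although the equations are drawn independently.

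### The rationale behind the proof

The proofs in [5, 6, 12] follow Hanke, Neubauer and Scherzer [3]. They work in $L^2(\Omega;X)$, select indices of minimal mean residual, estimate cross terms between errors, and combine these estimates with the convergence of the error norms.

We fix a path and telescope the squared distance to a *later iterate* $x_n$, a comparison reminiscent of Bruck's argument for even convex functionals [1]. Since $x_n$ is not a solution, each step costs an extra multiple of its squared residual $R_n^2$. The total cost is $O(nR_n^2)$, and this tends to zero along a subsequence because $\sum R_n^2<\infty$. For bounded stepsizes, no minimizing index and no cross terms are needed.

### Outline

Section 2 describes the method. Section 3 contains the convergence proofs for exact and noisy data. Section 4 presents the counterexample, with one geometric lemma deferred to Appendix A. Section 5 concludes. No proof relies on a result from the references.

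## 2 The method under investigation

### 2.1 Main assumptions

Suppose that $B:=B_\rho(x_0)\subset\bigcap_iD(F_i)$. The assumptions of [12] are:

**(A1)** Each $F_i$ is continuously Fréchet differentiable, and $\|F_i'(x)\|\le C$ on $B$.

**(A2)** For some $\eta\in(0,1)$, all $i$ and all $x,\bar x\in B$,
$$\|F_i(\bar x)-F_i(x)-F_i'(x)(\bar x-x)\|\le\eta\|F_i(\bar x)-F_i(x)\|.$$

**(A3)** System (1) has a solution $x^*\in B_{\rho/2}(x_0)$.

**(A4)** The relaxation parameters satisfy $0<\inf_k\theta_k\le\sup_k\theta_k<2$.

**(A5)** The constant $\gamma$ exceeds $C(1+\eta)/(1-\eta)$.

**(A6)** The stopping index satisfies $k^*(\delta)\to\infty$ as $\delta=(\delta_0,\dots,\delta_{N-1})\to0$.

Let $K$ be the closed ball with center $x^*$ and radius $\|x_0-x^*\|$. By (A3), $K\subset B$.

### 2.2 The pSGD iteration

Let $I_0,I_1,\dots$ be independent and uniform on $\{0,\dots,N-1\}$. Starting from $x_0^\delta=x_0$, put

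$$r_k^\delta=F_{I_k}(x_k^\delta)-y_{I_k}^\delta,\qquad g_k^\delta=F_{I_k}'(x_k^\delta)^*r_k^\delta,\qquad p_k^\delta=\|r_k^\delta\|\big((1-\eta)\|r_k^\delta\|-(1+\eta)\delta_{I_k}\big),$$

and, for a fixed $\Lambda\in(0,\infty]$,

$$x_{k+1}^\delta=x_k^\delta-\theta_k\lambda_k^\delta g_k^\delta,\qquad
\lambda_k^\delta=\begin{cases}\min\{p_k^\delta/\|g_k^\delta\|^2,\ \Lambda\},&\|g_k^\delta\|>\gamma\delta_{I_k},\\ 0,&\text{otherwise.}\end{cases} \tag{2}$$

The method of [12] is the case $\Lambda=\infty$. For $\Lambda<\infty$ we call the method *truncated*. For exact data ($\delta=0$) we drop the superscript, and $\gamma$ plays no role.

If $x_k^\delta\in B$, then (A1) and (A5) give $p_k^\delta>0$ in the first case of (2). Hence $\lambda_k^\delta\ge0$ and $\lambda_k^\delta p_k^\delta\ge0$.

## 3 Convergence analysis

Let $x_k^\delta,z\in B$. By (A2), the vector $F_{I_k}'(x_k^\delta)(x_k^\delta-z)$ differs from $r_k^\delta-(F_{I_k}(z)-y_{I_k}^\delta)$ by at most $\eta$ times the norm of the latter. Pairing with $r_k^\delta$ gives

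$$\Big|\langle g_k^\delta,x_k^\delta-z\rangle-\|r_k^\delta\|^2\Big|\le\eta\|r_k^\delta\|^2+(1+\eta)\|r_k^\delta\|\,\|F_{I_k}(z)-y_{I_k}^\delta\|. \tag{3}$$

This inequality and the next lemma are standard; compare [9, Propositions 2.1 and 3.4].

**Lemma 3.1.** *Assume (A1)–(A5). If $x_k^\delta,z\in B$ and $F_{I_k}(z)=y_{I_k}$, then*

$$\|x_{k+1}^\delta-z\|^2\le\|x_k^\delta-z\|^2-\theta_k(2-\theta_k)\lambda_k^\delta p_k^\delta. \tag{4}$$

*In particular, all iterates are well defined and lie in $K$.*

*Proof.* Expand the left side, and use $\langle g_k^\delta,x_k^\delta-z\rangle\ge p_k^\delta$ from (3) and $\|\lambda_k^\delta g_k^\delta\|^2\le\lambda_k^\delta p_k^\delta$ from (2). The last assertion follows by induction with $z=x^*$. ∎

### 3.1 The exact data case

**Theorem 3.2 (Convergence for exact data).** *Assume (A1)–(A4). Suppose that $\sup_k\lambda_k<\infty$ almost surely, or that $N=1$. Then $(x_k)$ converges, almost surely and in mean square, to a random element $\hat x\in K$ that solves (1) almost surely.*

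*Proof.* Put $R_k^2=\sum_i\|F_i(x_k)-y_i\|^2$ and $\tau_k^2=\sum_{j\ge k}\lambda_j\|r_j\|^2$. Summing (4) with $z=x^*$ bounds $\tau_0$ by a deterministic constant, so $\tau_k\to0$.

If $r_k\ne0$, then $g_k\neq0$ by (3) with $z=x^*$, and so $\lambda_k\ge\min\{(1-\eta)C^{-2},\Lambda\}$. Since $I_k$ is independent of $x_k$, it follows that

$$\mathbb E\sum_kR_k^2=N\,\mathbb E\sum_k\|r_k\|^2<\infty. \tag{5}$$

Fix a path with $\sum R_k^2<\infty$. For $j<n$, inequality (3) with $z=x_n$ gives

$$\|x_j-x_n\|^2-\|x_{j+1}-x_n\|^2\le2\theta_j\lambda_j\langle g_j,x_j-x_n\rangle\le8\lambda_j\big(\|r_j\|^2+\|r_j\|R_n\big).$$

Use $2\|r_j\|R_n\le\|r_j\|^2+R_n^2$ and sum over $k\le j<n$:

$$\|x_k-x_n\|^2\le12\,\tau_k^2+4R_n^2\sum_{j=k}^{n-1}\lambda_j. \tag{6}$$

We now let $n\to\infty$ along a subsequence that does not depend on $k$.

- If $(\lambda_j)$ is bounded, choose it so that $nR_n^2\to0$. This is possible because $\sum1/n=\infty$. The last term of (6) then tends to zero.
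- If $N=1$, take the indices with $R_n=\min_{j\le n}R_j$. There are infinitely many, since $R_n\to0$ and the iteration is stationary once $R_n=0$. As $R_j=\|r_j\|$, the last term of (6) is at most $4\tau_k^2$.

In either case the triangle inequality through $x_n$ gives $\|x_k-x_l\|\le4(\tau_k+\tau_l)$ for all $k,l$. Thus $x_k\to\hat x\in K$, and $\hat x$ solves (1) because $R_k\to0$. Since $K$ is bounded, dominated convergence gives $\mathbb E\|x_k-\hat x\|^2\to0$. ∎

**Corollary 3.3.** *Under (A1)–(A4), the conclusion of Theorem 3.2 holds for the truncated method. It holds for $\Lambda=\infty$ if every $F_i'(x^*)$ has closed range, in particular if $X$ or $Y$ is finite dimensional.*

*Proof.* The first assertion is immediate. For the second, let $S=F_{I_k}'(x^*)$ and let $z\in K$ be the projection of $x_k$ onto $x^*+\ker S$. By (A2) at $x^*$, we have $F_{I_k}(z)=y_{I_k}$ and $\|S(x_k-x^*)\|\le2\|r_k\|$.

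Since the $N$ ranges are closed, $\|x_k-z\|\le c\|r_k\|$ for a fixed constant $c$. Then (3) gives $(1-\eta)\|r_k\|^2\le c\|g_k\|\|r_k\|$, whence $\lambda_k\le c^2/(1-\eta)$. ∎

**Remark 3.4 (Weak convergence).** Under (A1)–(A4) alone, $(x_k)$ almost surely converges weakly to a solution, by the usual Opial argument (cf. [9]). Indeed, (5) needs no stepsize bound, so almost surely $\|F_i'(x^*)(x_k-x^*)\|\le2R_k\to0$. Every weak cluster point $z\in K$ therefore satisfies $F_i'(x^*)(z-x^*)=0$ for all $i$, and solves (1) by (A2). For two such points $z,z'$, both $\|x_k-z\|$ and $\|x_k-z'\|$ converge by (4). Hence $\langle x_k,z-z'\rangle$ converges, which forces $z=z'$.

### 3.2 The noisy data case

Below, $\delta\to0$ along any sequence of noise levels with corresponding data, and all iterations use the same indices $(I_k)$. The stability result needs no stepsize bound.

**Theorem 3.5 (Stability).** *Assume (A1)–(A5). For every $k$, $x_k^\delta\to x_k$ on every path and in mean square.*

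*Proof.* Fix a path and suppose inductively that $x_k^\delta\to x_k$. If $g_k\ne0$, the first case of (2) applies for small $\delta$, and $x_{k+1}^\delta\to x_{k+1}$ by continuity.

If $g_k=0$, then $r_k=0$ and $x_{k+1}=x_k$. So (4) applies with $z=x_k$ and gives $\|x_{k+1}^\delta-x_{k+1}\|\le\|x_k^\delta-x_k\|\to0$. Dominated convergence finishes the proof. ∎

**Theorem 3.6 (Semi-convergence).** *Assume (A5), (A6) and the hypotheses of Theorem 3.2. Then $x^\delta_{k^*(\delta)}\to\hat x$ almost surely and in mean square.*

*Proof.* On almost every path $\hat x$ solves (1). For each $k$, (4), (A6) and Theorem 3.5 then give

$$\limsup_{\delta\to0}\|x^\delta_{k^*(\delta)}-\hat x\|\le\lim_{\delta\to0}\|x_k^\delta-\hat x\|=\|x_k-\hat x\|.$$

Let $k\to\infty$, and apply dominated convergence. ∎

## 4 A counterexample with unbounded stepsizes

The proof of the Claim in [12] chooses, in its equation (14), an index $n$ that minimizes $\mathbb E[\lambda_n\|r_n\|^2]$ over an interval. It then uses this choice to bound

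$$\mathbb E\big[\lambda_j\|F_{I_j}(x_n)-y_{I_j}\|^2\big],\qquad j<n.$$

The two quantities carry the same symbol in [12], but the second contains the stepsize and the index of step $j$. The next theorem shows that this gap cannot be closed.

**Theorem 4.1.** *Let $0<\eta<1/2$, $\theta_k\equiv1/(1-\eta)$, $\Lambda=\infty$ and $0<q<1$. There are a separable Hilbert space $X=Y$, maps $F_0,F_1:X\to X$ and a point $x_0$ such that (A1)–(A4) hold with $y_0=y_1=0$, and*

$$\mathbb P\big(x_k\rightharpoonup0\ \text{ and }\ \|x_k\|\ge\tfrac12\text{ for all }k\big)\ge q.$$

*In particular, $(x_k)$ does not converge in mean square.*

We first build a divergent deterministic sequence that uses two kinds of moves. We then give each equation a timer coordinate. A drawn equation usually only runs its timer down, and the waiting times grow so fast that the moves occur in the prescribed order.

### 4.1 A deterministic divergent sequence

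A *list* is an ordered orthonormal family $U=(u_1,u_2,\dots)$, finite or infinite. A *$U$-deletion* replaces $z$ by $z-\langle z,u_l\rangle u_l$, where $l$ is the first index with $\langle z,u_l\rangle\ne0$. The projection of $z$ onto $\{u_1,\dots,u_m\}^\perp$ is reached by at most $m$ such deletions.

**Lemma 4.2.** *Let $0<c<1$, and let $E$ be a plane with orthonormal basis $e,e'$. There are a finite dimensional space $W$ with ordered orthonormal basis $V$, and a list $U$ in $E\oplus W$, such that finitely many $U$- and $V$-deletions carry $e$ to $c'e'$ for some $c'\ge c$.*

The proof is in Appendix A.

**Lemma 4.3.** *There are a separable Hilbert space $H$, lists $U^0,U^1$ in $H$, and a sequence $(z_j)_{j\ge0}$ such that:*

*(a) $z_{j+1}$ arises from $z_j$ by a $U^{i_j}$-deletion, for some $i_j\in\{0,1\}$;*

*(b) $\frac12\le\|z_j\|\le1$ and $z_j\rightharpoonup0$;*

*(c) each vector of either list is orthogonal to all but finitely many $z_j$.*

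*Proof.* Choose $c_m\in(0,1)$ with $\prod_{m\ge1}c_m\ge\frac12$, and orthonormal vectors $e_1,e_2,\dots$. Apply Lemma 4.2 to $c_m,e_m,e_{m+1}$ to obtain $W_m,V_m,U_m$. Let $H$ be the orthogonal sum of the lines $\mathbb Re_m$ and the spaces $W_m$, and put $H_m=\operatorname{span}(e_m,e_{m+1})\oplus W_m$. Concatenate the lists as follows:

$$U^0=(V_2,U_1,V_4,U_3,\dots),\qquad U^1=(V_1,V_3,U_2,V_5,U_4,\dots).$$

We have $V_l\perp H_m$ for $l\ne m$, and $U_l\perp H_m$ for $|l-m|\ge2$. Hence both families are orthonormal, and every vector preceding $U_m$ or $V_m$ in its family is orthogonal to $H_m$. On $H_m$, a $U_m$- or $V_m$-deletion is therefore a $U^0$- or $U^1$-deletion.

Start from $z_0=e_1$ and perform the deletions of Lemma 4.2 in $H_1,H_2,\dots$ in turn. The norms decrease and stay at least $\prod c_m$. Moreover $z_j\in H_{m(j)}$ with $m(j)\to\infty$, which gives (c) and the weak convergence. ∎

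### 4.2 Realization by the pSGD iteration

*Proof of Theorem 4.1.* Let $X=H\oplus\operatorname{span}(h_0,h_1)$, where $h_0,h_1$ are new orthonormal vectors. They carry the timers.

**Step 1: The schedule.** Let $\mathbf n(k)=(n_0(k),n_1(k))$ count the occurrences of $0$ and $1$ among $I_0,\dots,I_{k-1}$. Call a pair $\mathbf n=(n_0,n_1)$ of nonnegative integers *balanced* if

$$\max\{n_0,n_1\}\le2\min\{n_0,n_1\}+L.$$

By the strong law of large numbers, we can fix an integer $L\ge1$ such that, with probability at least $q$, every $\mathbf n(k)$ is balanced.

Put $L_j=4^jL$. Deletion number $j$ will take place when equation $i_j$ is drawn while its counter equals $L_j$. Accordingly, define

$$z(\mathbf n)=z_0+\sum_{j:\,L_j<n_{i_j}}(z_{j+1}-z_j),\qquad x(\mathbf n)=z(\mathbf n)+t^0_{n_0}h_0+t^1_{n_1}h_1,$$

where the positive null sequences $(t_n^i)$ are chosen in Step 2.

If one entry of a balanced pair is at least $L_j$, then both entries are at least $(L_j-L)/2$, and so exceed $L_0,\dots,L_{j-1}$. For balanced $\mathbf n$ the sum above therefore runs over an initial segment of indices, and

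$$z(\mathbf n)=z_J,\quad\text{where } J\ge j\text{ if }\max\{n_0,n_1\}\ge L_j,\quad\text{and } J=j\text{ if }n_{i_j}=L_j. \tag{7}$$

Our goal is the following property.

> **(P)** If $\mathbf n$ is balanced, the pSGD step with equation $i$ takes $x(\mathbf n)$ to $x(\mathbf n')$, where $\mathbf n'$ is obtained by raising $n_i$ by one.

The two equations are constructed separately. Fix $i$, and write $t_n=t_n^i$, $u_0=h_i$ and $U^i=(u_1,u_2,\dots)$.

**Step 2: Timers and weights.** Call $n$ *active* if $n=L_j$ for some $j$ with $i_j=i$. In that case define $a_n\neq0$ and $l(n)\ge1$ by $z_j-z_{j+1}=a_nu_{l(n)}$. Call all other $n$ *idle*, and for them put $l(n)=0$ and $a_n=t_n$. If $n_i=n$, the required step is

$$w_n:=x(\mathbf n)-x(\mathbf n')=a_nu_{l(n)}+b_nu_0,\qquad b_n=\begin{cases}t_n-t_{n+1},&n\text{ active},\\-t_{n+1},&n\text{ idle}.\end{cases}$$

Let $Z_n=\{z(\mathbf n):\mathbf n\text{ balanced},\ n_i=n\}$. This set is finite, and by (7) it equals $\{z_j\}$ when $n=L_j$ is active. By (7) and Lemma 4.3(c), each $u_l$ with $l\ge1$ is orthogonal to $Z_n$ for all but finitely many $n$.

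Put $\varepsilon_n=2^{-n}\eta/100$. Make the following choices in order, keeping all the $t_n$ distinct.

1. Set $t_0=1$; note that $0$ is idle. For the other idle $n$, in increasing order, choose $0<t_n\le\varepsilon_{n-1}|a_{n-1}|$. Now all $a_n$ are fixed, and $0<|a_n|\le1$.

2. Set $\sigma_0=1$. For $l=1,2,\dots$ choose $0<\sigma_l\le2^{-l}$ such that
$$\sigma_l|\langle z,u_l\rangle|\le2^{-l}\varepsilon_n\sigma_{l(n)}|a_n|\qquad\text{whenever } l(n)<l\text{ and }z\in Z_n.$$
This is possible because, for each $l$, only finitely many of these conditions have a nonzero left side.

3. For active $n$, choose $0<t_n\le\min\{\varepsilon_{n-1}|a_{n-1}|,\ \varepsilon_n\sigma_{l(n)}|a_n|\}$.

Then $t_n\to0$ and $|b_n|\le\varepsilon_n|a_n|$. Also $a_n\to0$, since $\sum_j\|z_j-z_{j+1}\|^2\le1$ by Pythagoras' theorem.

**Step 3: A linear operator that nearly does the job.** Define the compact self-adjoint operator

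$$A=\sum_{l\ge0}\sigma_l\langle\cdot,u_l\rangle u_l,\qquad\|A\|=1.$$

Let $\mathbf n$ be balanced with $n_i=n$, and put

$$r=Ax(\mathbf n)=t_nu_0+\sum_{l\ge1}\sigma_l\langle z(\mathbf n),u_l\rangle u_l.$$

Abbreviate $\sigma_{l(n)},u_{l(n)},a_n,b_n,w_n$ by $\sigma,u,a,b,w$.

The term of $r$ with index $l(n)$ is $\sigma au$. By choice 2, the later terms have total norm at most $\varepsilon_n\sigma|a|$. Earlier terms exist only for active $n$. By the definition of a deletion they all vanish except $t_nu_0$, which choice 3 controls. Thus

$$\|r-\sigma au\|\le2\varepsilon_n\sigma|a|,\qquad\|w-au\|\le\varepsilon_n|a|. \tag{8}$$

Since $\varepsilon_n\le1/100$, the number $\kappa=\|r\|^2/(\sigma^2\|w\|^2)$ satisfies $|\kappa-1|\le7\varepsilon_n$. The vector $\tilde r=\kappa(\sigma au+\sigma^2bu_0)$ therefore satisfies

$$A\tilde r=\frac{\|r\|^2}{\|w\|^2}\,w,\qquad\|\tilde r-r\|\le(7+\kappa+2)\,\varepsilon_n\sigma|a|\le11\varepsilon_n\|r\|. \tag{9}$$

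**Step 4: A small nonlinear correction.** Let $\mathcal R$ be the set of all vectors $r$ from Step 3. Each $r$ determines its index $n$, because $\langle r,u_0\rangle=t_n$ and the $t_n$ are distinct. Hence $r$ also determines $\tilde r$. Define

$$M_r\xi=\frac{\langle\xi,\tilde r-r\rangle}{\|r\|^2}\,r,\qquad\text{so that}\qquad M_r^*r=\tilde r-r,\quad\|M_r\|\le11\varepsilon_n.$$

Each $n$ contributes finitely many points to $\mathcal R$, and $0<\|r\|\le2|a_n|\to0$ by (8). So only finitely many points of $\mathcal R$ lie outside any neighborhood of $0$. Let $d_r>0$ be one third of the distance from $r$ to $\{0\}\cup(\mathcal R\setminus\{r\})$. The closed balls with centers $r$ and radii $d_r$ are disjoint, and they form a locally finite family in $X\setminus\{0\}$.

With the $C^1$ cutoff $\chi(\xi)=\big(\max\{1-\|\xi\|^2,0\}\big)^2$, set

$$G(\xi)=\xi+\sum_{r\in\mathcal R}\chi\Big(\frac{\xi-r}{d_r}\Big)M_r(\xi-r),\qquad F_i=G\circ A.$$

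The map $G$ is $C^1$ away from $0$ and is the identity outside the balls. We have $\chi(\xi)+\|\xi\|\|\nabla\chi(\xi)\|\le2$, and $\|\xi\|\ge d_r$ on the ball around $r$. On that ball, therefore,

$$\|G'(\xi)-\mathrm{Id}\|\le22\varepsilon_n,\qquad\|G(\xi)-\xi\|\le11\varepsilon_n\|\xi\|.$$

As $\xi\to0$ within the balls, $n\to\infty$. Hence $G$ is also $C^1$ at $0$, with $G(0)=0$ and $G'(0)=\mathrm{Id}$.

It follows that $\|G'-\mathrm{Id}\|\le\mu:=0.22\,\eta$ on $X$. By the mean value inequality,

$$\|G(\bar\xi)-G(\xi)-G'(\xi)(\bar\xi-\xi)\|\le2\mu\|\bar\xi-\xi\|\le\frac{2\mu}{1-\mu}\|G(\bar\xi)-G(\xi)\|,$$

and $2\mu/(1-\mu)\le\eta$. Taking $\xi=Ax$ and $\bar\xi=A\bar x$ shows that $F_i$ satisfies (A2) on all of $X$. It satisfies (A1) with $C=2$, and $F_i(0)=0$.

**Step 5: Conclusion.** For $r\in\mathcal R$ we have $G(r)=r$ and $G'(r)^*r=r+M_r^*r=\tilde r$. So at $x(\mathbf n)$, with $\mathbf n$ balanced, equation $i$ has residual $r$ and gradient $g=A\tilde r\ne0$. Since $\theta_k(1-\eta)=1$, the step (2) subtracts $\|r\|^2g/\|g\|^2$, which equals $w$ by (9). This proves (P).

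Take $x_0=x(0,0)$, which has norm $\sqrt3$. Then (A3) holds with $x^*=0$ and $\rho=4$, and (A4) holds because $1<1/(1-\eta)<2$.

On the event that every $\mathbf n(k)$ is balanced, (P) gives $x_k=x(\mathbf n(k))$ for all $k$, and both counters tend to infinity. By (7), Lemma 4.3(b) and $t_n^i\to0$, we obtain $x_k\rightharpoonup0$ and $\|x_k\|\ge\frac12$.

On this event no subsequence of $(x_k)$ converges in norm. A sequence that converges in mean square has an almost surely convergent subsequence, so $(x_k)$ does not converge in mean square. ∎

**Remark 4.4 (Failure of semi-convergence).** The same example refutes [12, Theorem 3.11]. Take $y_i^\delta=0$ and any $\gamma$ as in (A5). By our stability result, there are positive noise levels $\delta^j$, with $\|\delta^j\|$ strictly decreasing to zero, such that $\mathbb E\|x_j^{\delta^j}-x_j\|^2\le1/j$. The rule

$$k^*(\delta)=\#\{j\ge1:\|\delta^j\|\ge\|\delta\|\}$$

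satisfies (A6) and $k^*(\delta^j)=j$. Mean square convergence of the stopped iterates would thus imply that of $(x_j)$.

## 5 Conclusions

Under (A1)–(A4) alone, the pSGD iterates almost surely converge weakly to a solution, but mean square convergence can fail for two equations. It holds for one equation, and for any number of equations when the stepsizes are almost surely bounded. Both cases follow from the single estimate (6).

Truncating the stepsize at any finite level restores the convergence and semi-convergence theorems of [12] under their original assumptions. Finite dimensional implementations need no modification.

The counterexample uses nonlinear operators and a constant relaxation parameter larger than one, which can be taken arbitrarily close to one. We do not decide whether the stepsize bound can be dropped for linear systems or for $\theta_k\equiv1$.

## A Appendix: Proof of Lemma 4.2

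As in [8, Lemma 2.1], we imitate successive projections onto slowly turning lines. An intermediate value argument makes the endpoint exact.

Fix an integer $T\ge2$ with $\cos^T(3\pi/(4T))>c$. For $\alpha\in[\pi/4,3\pi/4]$ and $m=1,\dots,T$, put

$$\nu_m=-\sin(m\alpha/T)\,e+\cos(m\alpha/T)\,e',$$

and let $Q_m$ be the orthogonal projection of $E$ onto $\mathbb R\nu_m$. Then

$$(\mathrm{Id}-Q_T)\cdots(\mathrm{Id}-Q_1)e=\cos^T(\alpha/T)\,(\cos\alpha\;e+\sin\alpha\;e'). \tag{10}$$

For an integer $s\ge2$, let $\beta_m=s^{2(m-T-1)}$ and $v_m=\sqrt{\beta_m}\,\nu_m$. The Gram matrix $\Gamma$ of the $v_m$ has trace less than one. Hence $\mathrm{Id}-\Gamma$ is the Gram matrix of some vectors $\omega_1,\dots,\omega_T\in W:=\mathbb R^T$. The vectors $u_m=v_m+\omega_m$ are then orthonormal, and they form our list $U$. Let $V$ be any ordered orthonormal basis of $W$.

Project a vector $z\in E$ onto $\{u_1,\dots,u_m\}^\perp$ by $U$-deletions, and then back onto $E$ by $V$-deletions. The result is $(\mathrm{Id}-D_m)z$, where

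$$D_m=\sum_{l\le m}\beta_lQ_l,\qquad D_0=0.$$

Repeat this $k_m:=s/\beta_m$ times. Since $\mathrm{Id}-D_m$ and $\mathrm{Id}-\beta_mQ_m$ are contractions that differ by $D_{m-1}$,

$$\big\|(\mathrm{Id}-D_m)^{k_m}-(\mathrm{Id}-Q_m)\big\|\le k_m\|D_{m-1}\|+(1-\beta_m)^{k_m}\le\frac2s+\exp(-s).$$

Consequently the vector

$$\phi_s(\alpha)=(\mathrm{Id}-D_T)^{k_T}\cdots(\mathrm{Id}-D_1)^{k_1}e$$

converges to (10) as $s\to\infty$, uniformly in $\alpha$. It is continuous in $\alpha$, and it is reached from $e$ by finitely many deletions.

For large $s$ we have $\|\phi_s(\alpha)\|>c$ and $\langle\phi_s(\alpha),e'\rangle>0$ on the whole interval. Moreover, $\langle\phi_s(\alpha),e\rangle$ is positive at $\pi/4$ and negative at $3\pi/4$, so it vanishes at some $\alpha$. For that $\alpha$, $\phi_s(\alpha)=c'e'$ with $c'>c$. ∎
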